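# A Short Proof of the Gradient Estimation Bound for Model-Free 2DOF PI Control of Noisy LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiyota and Sato designed a two-degree-of-freedom (2DOF) Proportional-Integral (PI) controller for an unknown linear system with Gaussian noise. Their main theorem bounds the error of a zeroth-order gradient estimate whose data are collected under an estimated feedforward input. We give a short, self-contained proof of this theorem for a sub-Gaussian initial state, assuming as they do that a stabilizing P gain is available. A feedforward error adds a smooth term to the cost, and the estimator approximates the gradient of the sum. Taylor's formula and one scalar concentration inequality then give the bound. The constants are uniform on compact sets of stabilizing gains. These include the constrained sublevel sets under detectability, provided that the process noise excites every imaginary-axis mode of the plant. The proof also lowers the inner-loop sample size from $O(\epsilon'^{-3}\log^2\frac1\delta)$ to $O(\epsilon'^{-1})$, where $\epsilon'$ and $\delta$ are the accuracy and confidence parameters.

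## I. Introduction

Holding the output of a plant at a prescribed value is a basic control task. A 2DOF PI controller does so by combining a constant feedforward input with proportional and integral feedback. If no model of the plant is available, both parts must be obtained from input/output data.

Kiyota and Sato [1] studied this problem for linear time-invariant (LTI) systems with Gaussian noise. They estimate the feedforward from step experiments, following Davison [2], and tune the PI gain by a zeroth-order policy gradient method, following [3]–[5]. Their main result [1, Theorem 2] gives the sample complexity of the gradient estimate. Its proof splits the error into five terms. It uses bounds on nine Lyapunov solutions, the matrix Bernstein and Hanson–Wright inequalities, and a perturbation analysis of the feedforward. Related estimates are known for noisy state feedback [6] and noise-free output feedback [7], but they involve no estimated feedforward. We know of no other proof of [1, Theorem 2].

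This paper makes the following contributions, all for a sub-Gaussian initial state.

- For PI gain tuning, we prove [1, Theorem 2] without the tools listed above. The error is $O(\epsilon'+\gamma_u^2)$, where $\gamma_u$ is the feedforward error, uniformly on any compact set of stabilizing gains.
- We show that the constrained sublevel sets are compact under detectability and a rank condition on the process noise. This condition is weaker than the positive definiteness used in [1].
- For feedforward design with a stabilizing P gain, we show that the main theorem needs only boundedness in probability of the estimate. Separately, we prove an explicit counterpart of [1, Theorem 1], whose printed constants require correction.

The ingredients are classical. The Taylor estimate for random central differences appears in [8], and the comparison with the exact directional derivative is used in [4] and [1]. Smoothness of linear-quadratic costs is well known; see [9, Lemma 2.3]. The split of the expected cost into covariance and mean parts already occurs in [1]. The simplification comes from differentiating the mean part together with the cost, and from averaging all simulations at once.

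Section II collects elementary facts, and Section III recalls the algorithms and the theorem of [1]. Section IV states the results, Section V compares the two proofs, and Section VI concludes. The proofs are in the Appendix.

*Notation:* We write $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_{\mathrm F}$ for the Euclidean, spectral, and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The $p$-th largest singular value of $E$ is $\sigma_p(E)$, and $E^+=E^\top(EE^\top)^{-1}$. The sub-exponential norm is $\|Y\|_{\psi_1}=\inf\{L>0:\mathbb E e^{|Y|/L}\le2\}$. It is monotone in $|Y|$, and $|Y|\le b$ implies $\|Y\|_{\psi_1}\le2b$.

## II. Preliminaries

Consider the system and the controller

$$\dot x=Ax+Bu+w,\qquad y=Cx+v,\qquad x(0)\sim\mathcal D,\tag{1}$$

$$u=K_Pe+K_Iz+u_0,\qquad \dot z=e=y^\star-y,\qquad z(0)=0.\tag{2}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and $p\le m$. The Gaussian white noises $w$ and $v$ have covariances $W\succeq O$ and $V\succ O$, and are independent of each other and of $x(0)$. As in the cost function of [1], an output sampled at time $t$ equals $Cx(t)+v_t$, where $v_t\sim\mathcal N(0,V)$ is independent of the state trajectory.

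**Assumption 1.** $\operatorname{rank}\begin{pmatrix}A&B\\C&O\end{pmatrix}=n+p$.

**Assumption 2.** The initial state is sub-Gaussian, that is, $\big\|\,\|x(0)\|^2\big\|_{\psi_1}<\infty$.

Assumption 1 is taken from [1]. Assumption 2 is implicit there, since the proofs treat the state as Gaussian and the experiments use a bounded $\mathcal D$. Both cases are covered here.

By Assumption 1, there is an equilibrium $(x^\star,u^\star)$ with $Ax^\star+Bu^\star=0$ and $Cx^\star=y^\star$. Put $e_x=x-x^\star$, $\xi=(e_x^\top,z^\top)^\top$, $K=(K_P\ \ K_I)$, and $\Delta=u_0-u^\star$. The closed loop is

$$\dot\xi=\bar A_K\xi+\bar B\Delta+\tilde w,\qquad
\bar A_K=\begin{pmatrix}A-BK_PC&BK_I\\-C&O\end{pmatrix},\quad
\bar B=\begin{pmatrix}B\\O\end{pmatrix},\tag{3}$$

where the white noise $\tilde w$ has covariance

$$\tilde W_K=\begin{pmatrix}W&O\\O&O\end{pmatrix}+\begin{pmatrix}BK_P\\I\end{pmatrix}V\begin{pmatrix}BK_P\\I\end{pmatrix}^{\!\top}.$$

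We use three standard facts. First, let $H$ be Hurwitz and $\dot\xi=H\xi+h+\tilde w$, with constant $h$ and noise covariance $\tilde W$. Let $\mu=-H^{-1}h$, and let $X$ solve $HX+XH^\top+\tilde W=O$. Variation of constants gives

$$\xi(t)=\mu+e^{Ht}(\xi(0)-\mu)+g,\qquad g\sim\mathcal N\big(0,\,X-e^{Ht}Xe^{H^\top t}\big),\tag{4}$$

with $g$ independent of $\xi(0)$.

Second, let $Z\succ O$ solve $H^\top Z+ZH+I=O$. Along $\dot x=Hx$ we have $\frac{d}{dt}x^\top Zx\le-x^\top Zx/\|Z\|_2$, so

$$\|e^{Ht}\|_2^2\le\frac{\|Z\|_2}{\lambda_{\min}(Z)}\,e^{-t/\|Z\|_2}.\tag{5}$$

Third, let $g$ be a centered Gaussian vector whose covariance has eigenvalues $\lambda_i$ and is bounded above by a matrix $\Gamma\ne O$. For $s\ge\|\Gamma\|_2$, the inequality $1-x\ge e^{-2x}$ on $[0,\frac12]$ gives

$$\mathbb E\,e^{\|g\|^2/(4s)}=\prod_i\Big(1-\frac{\lambda_i}{2s}\Big)^{-1/2}\le e^{\operatorname{tr}\Gamma/(2s)}.\tag{6}$$

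Taking $s=\operatorname{tr}\Gamma$ shows that $\big\|\,\|g\|^2\big\|_{\psi_1}\le4\operatorname{tr}\Gamma$.

## III. Problem Formulation

This section recalls the two algorithms of [1]. Every simulation uses a fresh, independent initial state and noise.

### A. Feedforward Design

As in [1], we are given a gain $K_P'$ such that $A_P=A-BK_P'C$ is Hurwitz. Let $u_0^0=0$, and let $u_0^1,\dots,u_0^m$ be the standard basis of $\mathbb R^m$.

> **Algorithm 1** (feedforward estimation [1]).
> 1. For $i=0,\dots,m$, run (1) with $u=K_P'e+u_0^i$ and record $e^i=e(\tau_u)$.
> 2. Form $E=(e^1-e^0\ \ \cdots\ \ e^m-e^0)$ and return $\hat u_0=-E^+e^0$.

Let $\Sigma$ solve $A_P\Sigma+\Sigma A_P^\top+W+BK_P'V(BK_P')^\top=O$, and define

$$E^\star=CA_P^{-1}B,\qquad \Gamma=C\Sigma C^\top+V,\qquad \mu_i=-A_P^{-1}B(u_0^i-u^\star).$$

Applying (4) with $H=A_P$ yields

$$e^i=E^\star(u_0^i-u^\star)+b_i+g_i,\qquad b_i=-Ce^{A_P\tau_u}\big(e_x^i(0)-\mu_i\big).\tag{7}$$

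Here $g_i$ is centered Gaussian and independent of $b_i$. Its covariance lies between $V$ and $\Gamma$, and tends to $\Gamma$ as $\tau_u\to\infty$. In particular, the samples have a joint density, so $\hat u_0$ is defined almost surely.

Every equilibrium satisfies $y^\star=-E^\star(u^\star+K_P'y^\star)$. Since $y^\star$ is arbitrary, $E^\star$ has full row rank. Adding $(-A_P^{-1}Bu,u)$ with $u\in\ker E^\star$ to an equilibrium gives another one. We may therefore take $u^\star$ in the row space of $E^\star$, which is the choice made in [1].

### B. PI Gain Tuning

Let $\mathcal S$ be the open set of gains $K$ for which $\bar A_K$ is Hurwitz. Given $Q_1,Q_2\succeq O$, put $Q'=\operatorname{diag}(C^\top Q_1C,Q_2)$. The cost of $K\in\mathcal S$ is

$$f(K)=\operatorname{tr}(Q'X_K)+\operatorname{tr}(Q_1V),\qquad \bar A_KX_K+X_K\bar A_K^\top+\tilde W_K=O.\tag{8}$$

The gain is constrained to a compact convex set $\Omega$, and the sublevel set is $S(a)=\{K\in\mathcal S:\operatorname{tr}(Q'X_K)\le a\}$. The next assumption serves only to make the constants uniform over $S(a)\cap\Omega$.

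**Assumption 3.**
(a) For every $K\in\Omega$, the pair $(\bar A_K,Q'^{1/2})$ is detectable.
(b) For every $\lambda$ on the imaginary axis, $\operatorname{rank}(A-\lambda I\ \ \ W)=n$.

Part (a) is [1, Assumption 3]. The formulation in [1, Section III-B] also takes $\tilde W_K$ to be positive definite. That is equivalent to $W\succ O$ and implies (b). Part (b) holds as well for any $W\succeq O$ if $A$ is Hurwitz.

> **Algorithm 2** (gradient estimation [1]).
> 1. Draw $U^1,\dots,U^N$ independently and uniformly from the sphere $\|U\|_{\mathrm F}=\sqrt{2mp}$ in $\mathbb R^{m\times2p}$. Put $K^{i,1}=K+rU^i$ and $K^{i,2}=K-rU^i$.
> 2. For $i\le N$, $j\le N_{\rm sub}$, and $k=1,2$, run (1), (2) with gain $K^{i,k}$ and feedforward $u_0$. Record $\hat f^{i,j,k}=e(\tau)^\top Q_1e(\tau)+z(\tau)^\top Q_2z(\tau)$.
> 3. Return
> $$\hat\nabla f(K;u_0)=\frac1{NN_{\rm sub}}\sum_{i,j}\frac{\hat f^{i,j,1}-\hat f^{i,j,2}}{2r}\,U^i.$$

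Our task is to prove the following statement, which is [1, Theorem 2].

**Problem 1.** Show that there are parameters of the orders

$$r=O(\epsilon'^{1/2}),\quad \tau,\tau_u=O\big(\log\tfrac1{\epsilon'}\big),\quad N=O\big(\epsilon'^{-2}\log\tfrac1\delta\big),\quad N_{\rm sub}=O\big(\epsilon'^{-3}\log^2\tfrac1\delta\big)\tag{9}$$

such that, for each $K\in S(a)\cap\Omega$, with probability greater than $1-\delta-\delta_u-M_4$,

$$\|\hat\nabla f(K;\hat u_0)-\nabla f(K)\|_{\mathrm F}=O\big(\epsilon'+1+\log^2\tfrac1{\delta_u}\big).\tag{10}$$

As in [1], the implied constants may depend on $a$, $\Omega$, and the *problem data* $A,B,C,W,V,\mathcal D,y^\star,Q_1,Q_2,K_P'$. The number $M_4$ is defined in [1] by an expression of the form $2\exp(\cdot)$ in the problem data. It is thus positive and independent of $\epsilon'$, $\delta$, and $\delta_u$. We need no other property of it.

## IV. Proposed Analysis

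### A. Feedforward Design

The next lemma is all that the main theorem requires of Algorithm 1.

**Lemma 1.** Under Assumption 1, for every $M>0$ there are finite constants $\tau_M$ and $R_M$, depending only on $M$ and the problem data, such that
$$\mathbb P(\|\hat u_0-u^\star\|\ge R_M)<M\qquad\text{for all }\tau_u\ge\tau_M.$$

*Proof.* See Appendix A. ∎

For completeness, we also give an explicit bound, which shows how the error decreases with the noise level. It is not used in the solution of Problem 1.

**Theorem 1.** Let Assumptions 1 and 2 hold. Put $\sigma=\sigma_p(E^\star)$ and $\kappa=\max_i\big\|\,\|e_x(0)-\mu_i\|^2\big\|_{\psi_1}$, and let $Z$ solve $A_P^\top Z+ZA_P+I=O$. Suppose that $\tau_u>0$ satisfies

$$\tau_u\ge\|Z\|_2\log\frac{\kappa\|C\|_2^2\|Z\|_2}{4\lambda_{\min}(Z)\|\Gamma\|_2}.$$

Then, for any $\delta_u\in(0,1)$,

$$\|\hat u_0-u^\star\|\le\frac{2+3\|u^\star\|}{\sigma}\sqrt{20m\Big(\operatorname{tr}\Gamma+2\|\Gamma\|_2\log\frac2{\delta_u}\Big)}$$

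with probability at least $1-\delta_u-2\exp\Big(-\dfrac{\sigma^2-80m\operatorname{tr}\Gamma}{160m\|\Gamma\|_2}\Big)$.

*Proof.* See Appendix C. ∎

**Remark 1.** Theorem 1 does not reproduce the constants of [1, Theorem 1]. Those omit the measurement noise in the samples and cannot hold as printed. Take $A=-1$, $B=C=V=1$, and $K_P'=0$, and let $\tau_u\to\infty$ and then $W\downarrow0$. The printed bound would force $\hat u_0\to u^\star$ in probability. By (7), however, $\hat u_0$ converges in law to $(y^\star-v_0)/(1+v_1-v_0)$, where $v_0,v_1$ are independent standard normal variables.

### B. PI Gain Tuning

The feedforward error $\Delta$ moves the stationary mean of (3) to $\mu_K=-\bar A_K^{-1}\bar B\Delta$ and leaves the covariance unchanged. The simulations in Algorithm 2 therefore measure the shifted cost

$$F(K)=f(K)+\mu_K^\top Q'\mu_K.\tag{11}$$

We show that the algorithm estimates $\nabla F$, which differs from $\nabla f$ by $O(\|\Delta\|^2)$.

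**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\mathcal K\subset\mathcal S$ be compact. There are constants $r_0,\alpha,c>0$, depending only on $\mathcal K$ and the problem data, with the following property. Let $K\in\mathcal K$ and $\epsilon',\delta\in(0,1)$, and choose

$$0<r\le r_0\sqrt{\epsilon'},\qquad \tau\ge\frac1\alpha\log\frac1{r\epsilon'},\qquad N\ge\frac1{\epsilon'^2}\log\frac{8mp}\delta,\qquad N_{\rm sub}\ge\frac1{r^2}.\tag{12}$$

(i) For any fixed $u_0$, with probability at least $1-\delta$,
$$\|\hat\nabla f(K;u_0)-\nabla f(K)\|_{\mathrm F}\le c\,\big(\epsilon'+\|u_0-u^\star\|^2\big).$$

(ii) Let $M>0$, and let $\hat u_0$ be the output of Algorithm 1 with $\tau_u\ge\tau_M$. With probability greater than $1-\delta-M$,
$$\|\hat\nabla f(K;\hat u_0)-\nabla f(K)\|_{\mathrm F}\le c\,(\epsilon'+R_M^2).$$

If Assumption 3 also holds, then one may take $\mathcal K=S(a)\cap\Omega$.

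*Proof.* See Appendix B. ∎

Theorem 2 solves Problem 1. Take $\mathcal K=S(a)\cap\Omega$, $M=M_4$, and $r=r_0\sqrt{\epsilon'}$. The smallest admissible $\tau$, $\tau_u$, $N$, and $N_{\rm sub}$ are within the orders (9), and all larger values are admissible too. Since $R_{M_4}$ depends only on the problem data, (ii) gives an error $O(\epsilon'+1)$ with probability greater than $1-\delta-M_4$. This implies (10) for every $\delta_u>0$. Part (i) is the quadratic dependence on the feedforward error that is announced in [1].

**Remark 2.** Without Assumption 3, the choice $\mathcal K=\{K\}$ still gives (10) at every stabilizing gain, with constants depending on $K$. Compactness of $S(a)\cap\Omega$, on which the proof in [1] also rests, can fail without Assumption 3(b). Take $A=W=0$, $B=C=V=Q_1=Q_2=1$, and $\Omega=\{1\}\times[0,1]$. Then $f(1,K_I)=2+K_I/2$ for $K_I>0$, so $S(2)\cap\Omega=\{1\}\times(0,1]$.

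## V. Comparison with the Original Proof

Table I lists what each proof of the main theorem uses.

**Table I.** The two proofs of [1, Theorem 2].

| | Proof in [1] | This paper |
|---|---|---|
| Smoothness of the cost | Derivative formulas up to third order; nine Lyapunov solutions | Cramer's rule |
| Feedforward estimate | Pseudoinverse perturbation; Hanson–Wright inequality | Convergence in law |
| Effect of the feedforward | Comparison of two families of trajectories | Included in $F$ |
| Concentration | Matrix Bernstein and Hanson–Wright inequalities | One scalar inequality (Lemma 3) |
| Simulations per gradient | $O(\epsilon'^{-5}\log^3\frac1\delta)$ | $O(\epsilon'^{-3}\log\frac1\delta)$ |

Working with $F$ also closes a gap. In [1], the effect of the feedforward is bounded separately at $K+rU^i$ and $K-rU^i$, and then divided by $r$. As displayed, this gives a term of order $\|\Delta\|^2/r$, which grows as $\epsilon'\to0$. Differentiating $F$ keeps the cancellation between the two points, so this factor $1/r$ does not arise.

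Our constants $r_0$, $\alpha$, $c$, $\tau_M$, and $R_M$ are not in closed form. The proof in [1] gives formulas for several of its constants, although these depend on a stability margin that is itself obtained by compactness.

## VI. Conclusion

We have proved the gradient estimation theorem of Kiyota and Sato by viewing their algorithm as an estimator for a shifted, smooth cost. For a sub-Gaussian initial state, the bound holds uniformly on compact sets of stabilizing gains, and on the constrained sublevel sets under Assumption 3. The argument also reduces the number of simulations required. Choosing $r$ and $\tau$ from data alone is a topic for further study.

## Appendix

Appendices A and B contain the entire proof of Theorem 2.

### A. Proof of Lemma 1

By (7), as $\tau_u\to\infty$, the vector $(e^0,\dots,e^m)$ converges in law to a Gaussian vector with covariance $\operatorname{diag}(\Gamma,\dots,\Gamma)\succ O$. The output $\hat u_0$ is a continuous function of this vector outside the Lebesgue-null set $\{\det(EE^\top)=0\}$. Hence $\|\hat u_0-u^\star\|$ converges in law to a finite random variable $\gamma_\infty$. Choose $R_M$ with $\mathbb P(\gamma_\infty\ge R_M)<M$. Since $[R_M,\infty)$ is closed,

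$$\limsup_{\tau_u\to\infty}\mathbb P(\|\hat u_0-u^\star\|\ge R_M)\le\mathbb P(\gamma_\infty\ge R_M)<M.\qquad∎$$

### B. Proof of Theorem 2

Two auxiliary lemmas come first. Lemma 2 is the last assertion of the theorem. Results of this kind are standard for positive definite weights and covariances [11], and the role of hidden modes at the stability boundary is discussed in [12].

**Lemma 2.** Under Assumption 3, $S(a)\cap\Omega$ is compact.

*Proof.* The set is bounded. Let $K_j\in S(a)\cap\Omega$ converge to $K\in\Omega$. By Fatou's lemma,

$$\int_0^\infty\|Q'^{1/2}e^{\bar A_Kt}\tilde W_K^{1/2}\|_{\mathrm F}^2\,dt\le\liminf_j\operatorname{tr}(Q'X_{K_j})\le a.$$

It remains to show that $\bar A_K$ is Hurwitz. As it is a limit of Hurwitz matrices, we need only exclude an eigenvalue $\lambda$ on the imaginary axis.

The subspace $\mathcal V=\{x\in\mathbb C^{n+p}:Q'^{1/2}e^{\bar A_Kt}x\in L^2(0,\infty)\}$ contains the range of $\tilde W_K$. It is invariant under $e^{\bar A_Kt}$ for $t\ge0$, and hence under $\bar A_K$. An eigenvector $x\in\mathcal V$ for $\lambda$ would satisfy $Q'^{1/2}x=0$, contrary to detectability. Thus $\bar A_K-\lambda I$ maps $\mathcal V$ onto itself.

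A left eigenvector $(\phi\ \ \chi)$ for $\lambda$ therefore annihilates $\mathcal V$, and so it annihilates $\tilde W_K$. As $V\succ O$, this means $\phi W=0$ and $\chi=-\phi BK_P$. In particular $\phi\ne0$, and

$$\lambda\phi=\phi(A-BK_PC)-\chi C=\phi A.$$

This contradicts Assumption 3(b). ∎

The second lemma is a form of Bernstein's inequality [10, Section 2.8].

**Lemma 3.** Let $Y_1,\dots,Y_\ell$ be independent with $\|Y_j\|_{\psi_1}\le L$. For $0<t\le1$,

$$\mathbb P\Big(\Big|\frac1\ell\sum_j(Y_j-\mathbb EY_j)\Big|>2Lt\Big)\le2e^{-\ell t^2}.$$

*Proof.* Scale so that $L=1$. The exponential series gives $e^{ty}\le1+ty+t^2(e^{|y|}-1)$, so $\mathbb Ee^{tY_j}\le1+t\,\mathbb EY_j+t^2\le e^{t\mathbb EY_j+t^2}$. By Markov's inequality, the upper tail has probability at most $e^{\ell t^2-2\ell t^2}$. The same bound applies to $-Y_j$. ∎

*Proof of Theorem 2.* Choose $r_0\in(0,1]$ so that the closed $r_0\sqrt{2mp}$-neighborhood $\mathcal K'$ of $\mathcal K$, in the Frobenius norm, lies in $\mathcal S$. This compact set contains every segment from $K-rU^i$ to $K+rU^i$. Put $\Lambda=1+\|\Delta\|^2$. Below, the constants in $O(\cdot)$ depend only on $\mathcal K'$ and the problem data.

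*Step 1: Smoothness.* The matrices $\bar A_K^{-1}$ and $X_K$, and the matrix $Z$ in (5) for $H=\bar A_K$, solve linear systems that are nonsingular on $\mathcal S$ and polynomial in $K$. By Cramer's rule, they are smooth on $\mathcal S$. Compactness now gives the following on $\mathcal K'$.

- By (5), $\|e^{\bar A_Kt}\|_2=O(e^{-\alpha t})$ for some $\alpha>0$.
- The derivatives of $f$ up to order three are $O(1)$.
- The derivatives of $F-f$ up to order three are $O(\|\Delta\|^2)$, because $F-f$ is a quadratic form in $\Delta$ with coefficients smooth in $K$.

*Step 2: One simulation.* Let $\hat f$ be the value recorded with any gain $K\in\mathcal K'$, and put $\Phi=e^{\bar A_K\tau}$. By (4), $\xi(\tau)=\mu_K+b+g$, where $b=\Phi(\xi(0)-\mu_K)$ and $g\sim\mathcal N(0,X_K-\Phi X_K\Phi^\top)$ are independent. Since $\mathbb E\hat f=\mathbb E[\xi(\tau)^\top Q'\xi(\tau)]+\operatorname{tr}(Q_1V)$, we have

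$$\mathbb E\hat f-F(K)=\mathbb E\big[(2\mu_K+b)^\top Q'b\big]-\operatorname{tr}(Q'\Phi X_K\Phi^\top).$$

Both terms on the right contain a factor $\Phi$, and $\|\mu_K\|^2=O(\Lambda)$. Moreover,

$$0\le\hat f\le O(1)\big(\|\mu_K\|^2+\|\xi(0)\|^2+\|g\|^2+\|v_\tau\|^2\big).$$

Step 1, Assumption 2, and (6) therefore give

$$\mathbb E\hat f=F(K)+O(\Lambda e^{-\alpha\tau}),\qquad \|\hat f\|_{\psi_1}=O(\Lambda).\tag{13}$$

*Step 3: Averaging.* Fix $K\in\mathcal K$ and one of the $2mp$ matrix entries, indexed by $l$. Define

$$Y_{ij}=\frac{\hat f^{i,j,1}-\hat f^{i,j,2}}{2r}\,U^i_l,\qquad T_i=\langle\nabla F(K),U^i\rangle\,U^i_l.$$

The average $\bar Y$ of the $Y_{ij}$ is the $l$-th entry of $\hat\nabla f(K;u_0)$. Let $\bar T$ be the average of the $T_i$.

Condition on $U^1,\dots,U^N$. The $Y_{ij}$ are then independent, with $\psi_1$-norm $O(\Lambda/r)$ by (13). In Taylor's formula for $F(K+rU^i)-F(K-rU^i)$, the terms of order zero and two cancel. By (13) and (12), the conditional mean of $Y_{ij}$ is thus

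$$T_i+O\big(\Lambda r^2+\Lambda e^{-\alpha\tau}/r\big)=T_i+O(\Lambda\epsilon').$$

Apply Lemma 3 with $\ell=NN_{\rm sub}$ and $t=r\epsilon'$. Since $N_{\rm sub}r^2\ge1$, we obtain $|\bar Y-\bar T|=O(\Lambda\epsilon')$, except with probability at most $2e^{-N\epsilon'^2}$. This holds for every value of the directions, and hence unconditionally.

The $T_i$ are independent and bounded by $O(\Lambda)$. Their mean is $\nabla F(K)_l$, because the entries of $U^i$ are uncorrelated with unit variance, by symmetry. Lemma 3 with $\ell=N$ and $t=\epsilon'$ gives $|\bar T-\nabla F(K)_l|=O(\Lambda\epsilon')$, except with probability at most $2e^{-N\epsilon'^2}$.

Over all entries, the failure probability is at most $8mp\,e^{-N\epsilon'^2}\le\delta$. Outside this event, $\|\hat\nabla f(K;u_0)-\nabla F(K)\|_{\mathrm F}=O(\Lambda\epsilon')$, and Step 1 yields

$$\|\hat\nabla f(K;u_0)-\nabla f(K)\|_{\mathrm F}=O(\Lambda\epsilon'+\|\Delta\|^2)=O(\epsilon'+\|\Delta\|^2).$$

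This proves (i). For (ii), condition on $\hat u_0$, which is independent of the randomness in Algorithm 2, and combine (i) with Lemma 1. ∎

### C. Proof of Theorem 1

With the notation of (7), put $\eta_i=b_i+g_i$. Then $e^0=-E^\star u^\star+\eta_0$, and $D=E-E^\star$ has columns $\eta_i-\eta_0$. Let $\rho^2=\|\eta_0\|^2+\|D\|_{\mathrm F}^2$.

Write $u^\star=E^{\star\top}q$, so that $\|q\|\le\|u^\star\|/\sigma$. Since $(I-E^+E)E^\top=O$, we obtain the usual perturbation identity for minimum-norm solutions (cf. [13], [14]):

$$\hat u_0-u^\star=-E^+(\eta_0+Du^\star)+(I-E^+E)D^\top q.$$

The matrix $I-E^+E$ is an orthogonal projection. If $\rho\le\sigma/2$, then $\|E^+\|_2\le2/\sigma$, and hence

$$\|\hat u_0-u^\star\|\le(2+3\|u^\star\|)\,\rho/\sigma.\tag{14}$$

Put $s=\|\Gamma\|_2$. By (5) and the choice of $\tau_u$, we have $\big\|\,\|b_i\|^2\big\|_{\psi_1}\le4s$. Independence and (6) give

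$$\mathbb Ee^{\|\eta_i\|^2/(8s)}\le\mathbb Ee^{\|b_i\|^2/(4s)}\;\mathbb Ee^{\|g_i\|^2/(4s)}\le2e^{\operatorname{tr}\Gamma/(2s)}.$$

Now $\rho^2\le(2m+1)\|\eta_0\|^2+2\sum_{i=1}^m\|\eta_i\|^2$, and these weights sum to at most $5m$. Convexity of the exponential and Markov's inequality give

$$\mathbb P(\rho^2>t)\le2\exp\Big(\frac{\operatorname{tr}\Gamma}{2s}-\frac t{40ms}\Big).$$

Use this with $t=\sigma^2/4$ and with $t=20m\big(\operatorname{tr}\Gamma+2s\log\frac2{\delta_u}\big)$, and substitute into (14). ∎

## References

[1] T. Kiyota and K. Sato, "Model-free design and analysis of 2DOF PI controller for noisy LTI systems," arXiv:2504.21341. Theorem numbers refer to the version with this title.

[2] E. J. Davison, "Multivariable tuning regulators: The feedforward and robust control of a general servomechanism problem," *IEEE Trans. Autom. Control*, vol. 21, no. 1, 1976.

[3] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *Proc. ICML*, 2018.

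[4] H. Mohammadi, A. Zare, M. Soltanolkotabi, and M. R. Jovanović, "Convergence and sample complexity of gradient methods for the model-free linear quadratic regulator problem," *IEEE Trans. Autom. Control*, vol. 67, no. 5, 2022.

[5] S. Takakura and K. Sato, "Structured output feedback control for linear quadratic regulator using policy gradient method," *IEEE Trans. Autom. Control*, vol. 69, no. 1, 2024.

[6] B. Song and A. Iannelli, "Finite-sample analysis of model-free policy gradient methods for LQR with stochastic data," arXiv:2502.19977.

[7] A. Zhang, M. Chi, X. Wang, and L. Ye, "Model-free output feedback stabilization via policy gradient methods," arXiv:2601.19284.

[8] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Autom. Control*, vol. 37, no. 3, 1992.

[9] Y. Zheng, Y. Tang, and N. Li, "Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control," arXiv:2102.04393.

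[10] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[11] I. Fatkhullin and B. Polyak, "Optimizing static linear feedback: Gradient method," *SIAM J. Control Optim.*, vol. 59, no. 5, 2021.

[12] Y. Zheng, C.-F. Pai, and Y. Tang, "Benign nonconvex landscapes in optimal and robust control, Part I: Global optimality," arXiv:2312.15332.

[13] P.-Å. Wedin, "Perturbation theory for pseudo-inverses," *BIT*, vol. 13, 1973.

[14] J. W. Demmel and N. J. Higham, "Improved error bounds for underdetermined system solvers," *SIAM J. Matrix Anal. Appl.*, vol. 14, no. 1, 1993.
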